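# Prototype capture: the sharp small-bias threshold for sequential retrieval in input-driven Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential input-driven Hopfield network replays a cycle of memories through slow feedback on their saliencies. Its theory assumes orthogonal memories, and simulations suggest that it tolerates some bias. We determine how much, for the SmoothF activation, absolute-value saliency, a fixed supercritical gain $\kappa$, and a cue of stationary amplitude. Consider a cycle of $L$ independent binary memories with mean $\epsilon\to0$, stored in $N\gg L^2$ neurons, with timescale ratio $o(1/\log(1/\epsilon))$ and $L\epsilon^4\to\lambda\in(0,\infty)$. We prove that the noise-free dynamics have a sharp threshold $\lambda_*(\kappa)$. Below it, the network replays the cycle forever. Above it, the mean pattern, which was never stored, captures the network permanently in bounded time. The supremum of $\lambda_*$ over all gains is $0.5854\ldots$, twice the squared maximum of Dawson's integral. Centering the slow feedback alone removes this restriction on $L$ when $N\ge L^3$.

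## 1 Introduction

Correlation among stored patterns is an old obstacle to associative memory. A Hopfield network [4] gains capacity as it grows only if its memories are close to orthogonal. When their entries have a common mean $\epsilon$, the Hebb rule retrieves fewer than $1+\epsilon^{-2}$ of them, however large the network is [5]. Subtracting the mean from the couplings repairs this defect [5]. Later work has treated Markov correlations [6], the formation of prototypes [7], biased dense memories [8], and block-correlated patterns [9]. All of these results concern the retrieval of a single pattern.

Less is known for sequences, whose study goes back to [10, 11]. Recent capacity calculations mostly take unbiased patterns [12, 13]. The closest precedent for our question is due to Chaudhry et al. [14], whose signal-to-noise argument limits a discrete-time network of degree $d$ to about $\epsilon^{-(2d+1)}$ biased patterns. Herron et al. [15] simulate networks whose couplings are modulated by centered overlaps. Betteti et al. [1], building on [2, 3], introduce a two-timescale input-driven plasticity (IDP) network and compute its escape times and critical gain for orthogonal memories. In their simulations these predictions remain useful at moderate bias and then break down. They leave open how retrieval depends on sequence length.

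In this paper, we locate that breakdown exactly in the small-bias limit, for the worked example of [1] and a sufficiently large network. We make three contributions. First, we prove a sharp threshold in $L\epsilon^4$ between perpetual replay and permanent capture. Both statements concern the full differential equations on an infinite time horizon. Second, we compute the largest threshold that any fixed gain can approach. Third, we show that centering the slow feedback removes the restriction, with the fast couplings left as they are.

The exponent is not the one suggested by signal-to-noise reasoning. The synaptic field of the IDP network is quadratic in the overlaps, so the argument of [14] would predict $L\sim\epsilon^{-5}$. Failure comes earlier, while the cross-talk field is still vanishingly small, because the mean pattern exploits the same instability that drives the transitions.

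## 2 The sequential IDP Hopfield model with biased memories

**The model.** Write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. For a directed cycle of memories $\xi^\mu\in\{\pm1\}^N$, $\mu\in\mathbb Z_L$, the network of [1] is

$$
\tau\dot x=-x+\sum_\mu |z_\mu|\,m_\mu\,\xi^\mu,\qquad
\dot z_{\mu+1}=-z_{\mu+1}+\kappa m_\mu,\qquad
m_\mu=\langle\xi^\mu,\Psi(x)\rangle .
\tag{1}
$$

Here $\tau=\tau_x/\tau_z$ is the timescale ratio, and $\Psi$ applies the SmoothF function $\psi(s)=s/(1+|s|)$ to each component.

**The orthogonal theory.** Suppose that the current memory $\xi^n$ has saliency $a>1$ and its successor has saliency $b$. The fast state rests at $(a-1)\xi^n$, where $\psi'=a^{-2}$, and

$$
\dot a=-a,\qquad \dot b=-b+\kappa(1-1/a).
\tag{2}
$$

Stability is lost when $b=a^2$. We use the following facts about (2) from [1, Sec. 5 and App. D.2]. If $a(0)=Z$ and $b(0)=0$, then $b/a^2$ has positive derivative while $a>1$. Let $F(Z)$ be the value of $b$ when this ratio reaches one. For $\kappa>\kappa_{\rm crit}\simeq12.74$, let $X>1.9$ be the largest root of

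$$2X^5=\kappa(X-1)^2(2X+1).$$

Then $\bar Z=X^2<\kappa$ satisfies $F(\bar Z)=\bar Z$ and $0<F'(\bar Z)<1$. The corresponding escape time is $T=\log X$. We always cue the network at this stationary amplitude:

$$x(0)=(\bar Z-1)\xi^0,\qquad z(0)=\bar Z\,\mathbf e_0 .$$

**Biased memories.** As in the experiments of [1], the entries $\xi^\mu_i$ are independent, with $\mathbb P(\xi^\mu_i=\pm1)=(1\pm\epsilon)/2$. We call the all-ones vector $\mathbf 1$ the *prototype*.

**Assumption 1.** The gain $\kappa>\kappa_{\rm crit}$ is fixed. The parameters $L,N,\tau$ depend on $\epsilon$, with $\epsilon\to0$ and $\tau\log(1/\epsilon)\to0$.

**Definition 1 (Replay and capture).** The network *replays the cycle with accuracy $\rho$* if there are times $0=t_0<t_1<\cdots$ such that, for every $n\ge0$, we have $|t_{n+1}-t_n-T|\le\rho$ and

$$
\big\|x(t_n+t)-(\bar Ze^{-t}-1)\,\xi^{\,n \bmod L}\big\|\le\rho\qquad\text{for }0\le t\le T-\rho .
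$$

It is *captured by time $t_c$ with accuracy $\rho$* if $\|\Psi(x(t))-\mathbf 1\|\le\rho$ for all $t\ge t_c$.

Replay thus requires the correct order, sign, amplitude and timing on every lap.

## 3 Prototype saliency: the unlisted competitor

We first describe the mechanism informally. The appendices justify each step.

While $\xi^n$ is retrieved, every other memory has an overlap of order $\epsilon^2$ with the state, and its successor acquires a saliency of the same order. Each memory has a component $\epsilon\mathbf 1$. Together they therefore act as one additional memory, the prototype, with saliency

$$
\beta:=\epsilon^2\sum_\mu|z_\mu| .
\tag{3}
$$

This is of order one when $\lambda=L\epsilon^4$ is.

Let $\bar m$ be the mean activity. The retrieved memory contributes $\epsilon(1-1/a)$ to it, and the field $\beta\bar m\mathbf 1$ contributes $\beta\bar m/a^2$. Hence $\bar m\approx\epsilon\,a(a-1)/(a^2-\beta)$. A typical overlap is $\epsilon\bar m$, so $\beta$ should converge to a solution of

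$$
\dot\gamma=-\gamma+\lambda\kappa\,\frac{a(a-1)}{a^2-\gamma},\qquad 0\le\gamma<a^2 .
\tag{4}
$$

The prototype and the successor race toward the same stability boundary $a^2$. The successor starts from zero at every step. The prototype keeps its saliency across transitions and amplifies its own drive.

**Definition 2 (Critical load).** Take $a(t)=\bar Ze^{-t}$. The critical load $\lambda_*(\kappa)$ is the supremum of the $\lambda$ for which (4) has a solution on the closed interval $[0,T]$ with $\gamma(T)\le\gamma(0)$.

## 4 Replay and capture: the two sides of the threshold

The scalar equation (4) decides the fate of the whole network. The two results below are proved in Appendix C.

**Theorem 1 (Sharp threshold).** Under Assumption 1, suppose that $L\epsilon^4\to\lambda\in(0,\infty)$ and $N/L^2\to\infty$. For every $\rho>0$, the following hold with probability tending to one.

1. If $\lambda<\lambda_*(\kappa)$, the network replays the cycle with accuracy $\rho$.
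2. If $\lambda>\lambda_*(\kappa)$, the network is captured with accuracy $\rho$ by a time $t_c$ that depends only on $\kappa$ and $\lambda$.

There is no upper bound on $N$ and no lower bound on $\tau>0$. Neither more neurons nor a wider separation of timescales moves the threshold. Below it, the limiting amplitude and escape time are exactly those of the orthogonal theory, so they give no warning of failure. No noise is needed, since the bias itself seeds each transition.

The restriction comes from the way the slow variables read the state.

**Theorem 2 (Centered feedback).** Keep the fast equation in (1), and replace the slow one by

$$\dot z_{\mu+1}=-z_{\mu+1}+\kappa\,\langle\xi^\mu-\epsilon\mathbf 1,\Psi(x)\rangle .$$

Under Assumption 1, suppose that $\liminf L\epsilon^4>0$ and $N\ge L^3$. For every $\rho>0$, the network replays the cycle with accuracy $\rho$ with probability tending to one, however fast $L$ grows.

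Centering is a classical remedy [5], and it is built into the models of [15]. Theorem 2 shows that here it is needed only in the slow feedback.

## 5 Analytical illustration and comparison with simulations

Let $\mathcal D(y)=e^{-y^2}\int_0^ye^{s^2}ds$ be Dawson's integral. It increases to a maximum $\mathcal D_{\max}=0.54104\ldots$, attained at its only positive critical point [16]. Set

$$\lambda_\infty:=2\mathcal D_{\max}^2=0.5854\ldots$$

**Theorem 3 (Optimal load over all gains).** For every $\kappa>\kappa_{\rm crit}$,

$$\frac{X-1}{2(X+1)}\le\lambda_*(\kappa)\le\lambda_\infty ,$$

and $\lambda_*(\kappa)\to\lambda_\infty$ as $\kappa\to\infty$. If $\lambda>\lambda_\infty$, one can take $t_c<T$ in Theorem 1, so capture is complete before the first transition is due.

The proof is in Appendix D. In the regime of Theorem 1, the critical bias is asymptotic to $(\lambda_*/L)^{1/4}$, which is below $0.875\,L^{-1/4}$ at every fixed gain.

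For $\kappa=15$, the lower bound is about $0.22$, and a coarse, uncertified integration of (4) gives $\lambda_*\approx0.28$. Inserting the cycle length $L=5$ used in [1] yields a critical bias near $0.49$. The simulations in [1, Fig. 5(D)] lose reliability from about $0.4$ and show no transitions beyond $0.5$. This agreement is only indicative, since $L=5$ is far from the asymptotic regime.

## 6 Limitations and future research

First, the results concern SmoothF, the saliency $|z|$, a single cycle and the stationary cue. Other activations require a new version of Lemma 5. Second, the theorems are asymptotic in $\epsilon$, give no convergence rates, and leave open the case $\lambda=\lambda_*$. Third, the conditions on $N$ come from a uniform sampling bound and are probably not optimal. Finally, we do not treat gains that grow with $1/\epsilon$, or timescale ratios of order $1/\log(1/\epsilon)$ and larger.

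# Appendix

Throughout, $k$ denotes a positive constant that may change between occurrences. Constants and $o(1)$ terms may depend on $\kappa$, $\lambda$ and fixed auxiliary parameters. They are uniform in time and in the memory indices. Constants in $O(\delta)$, $O(\theta)$ and $O(\rho)$ do not depend on the displayed parameter.

After Lemma 1 the argument is deterministic and applies to any sequence of realizations satisfying that lemma. We pass to subsequences freely. When a conclusion holds for every fixed $h>0$, "letting $h\to0$ slowly" refers to the usual diagonal choice.

## A Mean-field coordinates: removing the neurons

We work under the hypotheses of Theorem 1. The solution of (1) is $x=\sum_\mu c_\mu\xi^\mu$, where

$$\tau\dot c_\mu=-c_\mu+|z_\mu|m_\mu,\qquad c(0)=(\bar Z-1)\mathbf e_0 .$$

Write $|\cdot|_2$ for the Euclidean norm on $\mathbb R^L$ and $c_J$ for the restriction of $c$ to an index set $J$. Put

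$$u=\sum_\mu c_\mu,\qquad C=\epsilon u .$$

Let $\sigma_\mu$ be independent signs of mean $\epsilon$, and let $V$ be independent of them and uniform on $[-1,1]$. Set $H=\sum_\mu c_\mu\sigma_\mu$, and let $H_\mu$ be the same sum with $\sigma_\mu$ replaced by $V$. Define

$$
\bar m=\mathbb E\psi(H),\qquad D_\mu=(1-\epsilon^2)\,\mathbb E\psi'(H_\mu),\qquad \bar D_\mu=\int_0^1\mathbb E_{s\epsilon}\,\psi'(H_\mu)\,ds,
$$

where under $\mathbb E_{s\epsilon}$ the signs have mean $s\epsilon$. Conditioning on the other signs gives $\mathbb E[(\sigma_\mu-\epsilon)\psi(H)]=D_\mu c_\mu$. Bessel's inequality then gives $\sum_\mu(D_\mu c_\mu)^2\le1$.

**Lemma 1 (Sampling).** There is $\eta=O(\sqrt{L/N})=o(\epsilon^2)$ such that, with probability tending to one, for all $c\in\mathbb R^L$ and all $\mu$,

$$
|m_\mu-\epsilon\bar m-D_\mu c_\mu|\le\eta,\qquad |\langle\mathbf 1,\Psi(x)\rangle-\bar m|\le\eta,\qquad \Big\|\sum_\nu c_\nu\xi^\nu\Big\|^2\le2|c|_2^2+C^2 .
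\tag{5}
$$

*Proof.* For a class of sets of VC dimension $d$, the expected maximal difference between empirical and true probabilities on $N$ samples is $O(\sqrt{d/N})$ [17, Thm. 8.3.23]. Apply this to the intersections of half-spaces with $\{\sigma_\mu=1\}$ or with $\{\sigma_\mu=-1\}$. These are $2L$ classes, each of dimension at most $L+1$. By the bounded differences inequality, each maximal difference exceeds its mean by $\sqrt{L/N}$ with probability at most $e^{-2L}$. The first two bounds now follow from

$$\psi(y)=-1+\int_{-1}^1\mathbb 1\{y>\psi^{-1}(s)\}\,ds .$$

The Gram matrix of the memories has mean $(1-\epsilon^2)I+\epsilon^2\mathbf 1\mathbf 1^\top$. Its expected squared Frobenius distance from this mean is at most $L^2/N\to0$, which gives the third bound. ∎

We shall use the function $\Gamma(B,A)=\frac12[\psi(B+A)+\psi(B-A)]$. For $B\ge0$ it is nonincreasing in $|A|$, and it equals $B/((1+A)^2-B^2)$ when $0\le B\le A$. Hence, for $A,B\ge0$,

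$$
\frac{B}{\max\{(1+A)^2-B^2,\ 1+2B\}}\le\Gamma(B,A)\le\psi(B).
\tag{6}
$$

**Lemma 2 (Mean activity).** If $c\ge0$, then $\bar m=\epsilon\sum_\mu\bar D_\mu c_\mu$, and

$$
\frac{C}{(1+|c|_2)(1+|c|_2+C)}\le\bar m\le C,\qquad
\frac{1-\epsilon^2}{(1+|c|_2+C)^2}\le D_\mu\le\frac1{1+c_\mu}.
\tag{7}
$$

*Proof.* At zero bias, $\mathbb E\psi(H)=0$ by oddness. Its derivative with respect to the bias is $\sum_\mu c_\mu\mathbb E\psi'(H_\mu)$, by multilinearity (the Margulis–Russo formula). Integration gives the identity.

Since $\mathbb E_{s\epsilon}|H_\mu|\le|c|_2+sC$, Jensen's inequality gives $\mathbb E_{s\epsilon}\psi'(H_\mu)\ge(1+|c|_2+sC)^{-2}$. Both lower bounds follow. The upper bounds follow from $\psi'\le1$ and from $D_\mu c_\mu\le\mathbb E\,\Gamma(c_\mu,H-c_\mu\sigma_\mu)\le\psi(c_\mu)$. ∎

Let $\omega=\max\{\sqrt\epsilon,\sqrt\eta/\epsilon\}\to0$, and let $t_\dagger$ be the first time at which $u=\omega$.

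**Lemma 3 (A priori bounds).** There is a constant $R$ such that, at all times,

$$|z_\mu|\le\kappa,\qquad|\dot z_\mu|\le2\kappa,\qquad|c|_2\le R,\qquad|z|_2=O(1+\beta).$$

Up to time $t_\dagger$, we also have $c,z,m\ge0$, and

$$c_\mu\le(z_\mu-1)_++o(1),\tag{8}$$

$$\tau\dot c_\mu=-(1-z_\mu D_\mu)c_\mu+(1+o(1))\,\epsilon z_\mu\bar m,\tag{9}$$

$$\tau\dot u=-u+(1+o(1))\,\beta\bar m/\epsilon+\sum_\mu z_\mu D_\mu c_\mu,\tag{10}$$

$$\dot\beta=-\beta+(1+o(1))\,\lambda\kappa\,\bar m/\epsilon .\tag{11}$$

*Proof.* The first two bounds follow from $|m_\mu|\le1$. By (5) and Bessel's inequality, $|m-\epsilon\bar m\mathbf 1|_2\le2$. Thus $z=v\mathbf 1+\zeta$ with $|v|\le\kappa\epsilon$ and $|\zeta|_2\le2\kappa$. Since $\epsilon^2\sqrt L\to\sqrt\lambda$, we get $\epsilon|z|_2=O(1)$. The forcing of $c$ has norm at most $\epsilon|z|_2+2\kappa$, so $|c|_2\le R$. The inequality $\beta\ge\epsilon^2(L|v|-2\kappa\sqrt L)$ gives $|z|_2=O(1+\beta)$.

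If $c\ge0$ and $u\ge\omega$, then (7) gives $\epsilon\bar m\ge k\epsilon^2\omega\gg\eta$. Therefore

$$m_\mu=(1+o(1))\epsilon\bar m+D_\mu c_\mu>0 .$$

This preserves $c,z\ge0$ and gives (9) and (10). It also gives (11), because $\epsilon^2\sum_\mu D_\mu c_\mu\le\min\{\epsilon C,\epsilon^2\sqrt L\}=o(\bar m/\epsilon)$.

Finally, (7) and (9) give $\tau\dot c_\mu\le\psi(c_\mu)(z_\mu-1-c_\mu)+O(\epsilon)$. Since $z_\mu$ is Lipschitz and $\tau\to0$, the curve $(z_\mu-1)_++\delta$ is an upper barrier for every fixed $\delta>0$. This proves (8). ∎

All arguments below are carried out before $t_\dagger$. In each phase they show that $u$ is bounded below by a positive constant or is increasing. Hence $t_\dagger$ is never reached, and we do not mention it again.

**Replacement rule.** Both $\psi$ and $\psi'$ are Lipschitz. If $J$ omits at most two indices, then in $\bar m$, $m_\mu$ and $D_\mu$ we may replace the part of $H$ or $H_\mu$ indexed by $J$ with the constant $C$, at a cost $O(|c_J|_2+\epsilon)$. We may delete that part, also in $\bar D_\mu$, at a further cost $O(C)$.

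**The overload time.** Put $K=6(2+R)^2+\kappa^2$, and let $S$ be the first time at which $\beta=K$. Before $S$, Lemmas 2 and 3 give $C=O(1)$ and, for every $J$,

$$
\tau\tfrac{d}{dt}|c_J|_2\le-\Big(1-\max_{\mu\in J}z_\mu D_\mu\Big)|c_J|_2+O(\epsilon),\qquad -u\le\tau\dot u\le O(u).
\tag{12}
$$

In particular, the properties $|c_J|_2=o(1)$ and $u=O(1)$ each persist over any time $O(\tau)$.

## B Fast dynamics: holding, switching and capture

Lemmas 4 and 6 concern times before $S$. We say that $f$ *relaxes to* $w$ if $\tau\dot f\le-k(f-w)$. The network is *at memory $n$* at a given sequence of times if $|c-(z_n-1)\mathbf e_n|_2\to0$ and $C\to0$ at those times.

**Lemma 4 (Fixation).** Fix $h>0$, and then a sufficiently small $\delta>0$. Let $n\notin J$ and write $a=z_n$. Consider an interval on which $a\ge3/2$, $\max_Jz_\mu\le a^2-h$, and the coefficients outside $J\cup\{n\}$ have norm at most $\delta$. Suppose that initially $|c-(a-1)\mathbf e_n|_2\le\delta$ and $C\le\delta$.

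(a) While $C\le\delta$, we have $c_n=a-1+O(\delta)$, and $|c_J|_2$ relaxes to $O(\epsilon)$.

(b) If also $\beta\le a^2-h$ on the interval, then $u$ relaxes to $O(1)$. In particular $C\le\delta$ throughout.

(c) If moreover $J$ contains every index except $n$, then after a time $o(1)$ the network is at memory $n$, and

$$
u=\frac{a^3(a-1)}{a^2-\beta}-(a-1)^2+o(1),\qquad \frac{\bar m}{\epsilon}=\frac{a(a-1)}{a^2-\beta}+o(1).
\tag{13}
$$

*Proof.* While $|c_J|_2$ and $C$ are at most $2\delta$, the replacement rule gives

$$\tau\dot c_n=\psi(c_n)(a-1-c_n)+O(\delta).$$

As $a$ is Lipschitz and $a-1\ge1/2$, barriers at distance $O(\delta)$ from $a-1$ confine $c_n$. Hence $D_\mu$ and $\bar D_\mu$ equal $a^{-2}+O(\delta)$ for $\mu\ne n$. For small $\delta$ this gives $\max_Jz_\mu D_\mu\le1-k$. By (12), $|c_J|_2$ relaxes to $O(\epsilon)$ and cannot reach $2\delta$. This proves (a).

By Lemma 2, $\bar m/\epsilon\le(a^{-2}+O(\delta))u+O(1)$. The last sum in (10) is at most $|z|_2=O(1)$. This proves (b).

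In case (c), we have $|c_J|_2=O(\epsilon)$ and $u=O(1)$ after a time $O(\tau\log(1/\epsilon))$. The error in the equation for $c_n$ is then $O(\epsilon)$, so $c_n=a-1+o(1)$ after a further time $\sqrt\tau$. Now $D_n,\bar D_n=a^{-1}+o(1)$, and $\bar D_\mu=a^{-2}+o(1)$ on $J$. Lemma 2 and (10) give

$$
\frac{\bar m}{\epsilon}=\frac{u+(a-1)^2}{a^2}+o(1),\qquad
\tau\dot u=-u+a-1+\beta\,\frac{u+(a-1)^2}{a^2}+o(1).
$$

The linear equation for $u$ is uniformly stable. Its coefficients are Lipschitz, since $\dot\beta=O(1)$ by (11). Thus $u$ is within $o(1)$ of its instantaneous equilibrium after another time $\sqrt\tau$, which is (13). ∎

**Lemma 5 (Transit).** Fix $a>1$, $b\ge a^2$ and $\delta,\delta'>0$. Suppose that, on some interval, $0\le A\le a-1+o(1)$ and

$$\tau\dot A\le-A+a\,\Gamma(A,B)+o(1),\qquad \tau\dot B\ge-B+b\,\Gamma(B,A)-o(1),$$

with $B\ge\delta$ initially. After a time $O(\tau)$, and for the rest of the interval, $A\le\delta'$ and $B\ge b-1-\delta'$. The implied constant depends only on $a,b,\delta,\delta'$.

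*Proof.* Fix $B_1$ with $a-1<B_1<(a^2-1)/2$. For $\delta\le B\le B_1$, the denominator in (6) is at most $a^2-k$, so $\tau\dot B\ge k$. Thus $B\ge B_1$ after a time $O(\tau)$, and this persists.

Now $A\le B$, so $\Gamma(A,B)\le A/(1+2B)\le A/(2a-1)$. Since $a<2a-1$, the variable $A$ relaxes to $o(1)$. Finally,

$$\tau\dot B\ge\psi(B)(b-1-B)-bA-o(1),$$

which gives the bound on $B$. ∎

Part (b) of the next lemma covers the tie, in which the successor and the prototype become unstable together.

**Lemma 6 (Switching).** Let the network be at memory $n$ at time $t_1$, with $z_n\to a_1>3/2$ and $z_{n+1}\to a_1^2$. Let $J=\mathbb Z_L\setminus\{n,n+1\}$.

(a) Suppose that at $t_1$ we have $\max_Jz_\mu\le a_1+o(1)$, $u=O(1)$ and $\limsup\beta<a_1^2$. Then at some time $t_2=t_1+o(1)$ the network is at memory $n+1$, and (13) holds with $a=z_{n+1}$. On $[t_1,t_2]$, $\beta$ changes by $o(1)$.

(b) Suppose that at $t_1$ we have $\max_Jz_\mu\le1+o(1)$ and $\beta\to a_1^2$, and that $\liminf(S-t_1)>0$. Then the network is at memory $n+1$ at some time $t_1+o(1)$.

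*Proof.* Write $A=c_n$ and $B=c_{n+1}$. We work on a short fixed interval after $t_1$ on which $z_n\ge3/2$.

*Growth of the successor.* As long as $|c_J|_2=o(1)$, we have $m_{n-1}=o(1)$, and hence $z_n=a_1e^{-(t-t_1)}+o(1)$. Since $\dot z_{n+1}\ge-z_{n+1}$,

$$z_{n+1}/z_n^2\ge e^{t-t_1}-o(1).\tag{14}$$

Call an interval *quiet* if in addition $C=o(1)$ on it. On a quiet interval, the replacement rule gives

$$m_n=\Gamma(A,B)+o(1),\qquad D_{n+1}=\Gamma(B,A)/B+o(1).$$

So Lemma 5 applies on quiet intervals of length $o(1)$. Moreover, (6) and (8) give $D_{n+1}\ge z_n^{-2}-o(1)$ while $B\le1/2$. The forcing in (9) makes $B\ge\epsilon^3$ within a time $\tau$.

Fix a small $\theta>0$. On a quiet interval starting after $t_1+\theta$, (9) and (14) give $\tau\dot B\ge kB$ while $B\le1/2$. There, $B$ reaches any given level $\delta\le1/2$ within a time $O(\tau\log(1/\epsilon))=o(1)$.

*Part (a).* Fix a small $\delta$. Until $B=\delta$, Lemma 4(a,b) keeps $|c_J|_2=o(1)$ and $u=O(1)$. Its hypotheses persist for a fixed time, because $\dot\beta=O(1)$ when $u=O(1)$. This interval is quiet and $\theta$ is arbitrary, so $B$ reaches $\delta$ by time $t_1+o(1)$.

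By (12), both bounds survive for a further time $O(\tau)$. In that time, Lemma 5 and (8) bring $c$ within any prescribed distance of $(z_{n+1}-1)\mathbf e_{n+1}$. Lemma 4(c) then applies at index $n+1$. Throughout, $u=O(1)$, so $\beta$ changes by $o(1)$.

*Part (b).* Work on $[t_1,t_1+2\theta]$, with $\theta$ small. There $z_n,z_{n+1},\beta\ge3/2$ and $\max_Jz_\mu\le1+O(\theta)$. We first show that $|c_J|_2$ stays $o(1)$.

Suppose that $|c_J|_2$ has so far stayed below a small constant, at most $1/20$. Whenever $A+B+C\le1/10$, equations (7), (9) and (10) show that $A$, $B$ and $C$ increase. Hence $A+B+C\ge1/10$. The event $\sigma_n=\sigma_{n+1}=1$ has probability at least $1/4$, so for $\mu\in J$,

$$D_\mu\le\tfrac34+\tfrac14\psi'(\tfrac1{10})+O(|c_J|_2+\epsilon)<0.97 .$$

By (12), $|c_J|_2$ relaxes to $O(\epsilon)$, which proves the claim.

Since $\beta\le K$, (11) gives $\int\bar m\,dt=O(\epsilon)$ over our interval. By (7), also $\int C\,dt=O(\epsilon)$. From $\tau\dot C\ge-C$ we get $C(t)\le\frac2\tau\int_t^{t+\tau}C$. By averaging, for every fixed $\Lambda$ the interval $[t_1+\theta,t_1+2\theta]$ contains a subinterval of length $\Lambda\tau\log(1/\epsilon)$ on which $C=O(\epsilon\log(1/\epsilon))$.

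This subinterval is quiet. For large $\Lambda$, $B$ reaches $1/2$ in its first half. By Lemma 5 and (8), the network is at memory $n+1$ at its end. Now let $\theta\to0$ slowly. ∎

**Lemma 7 (Overload).** Let the network be at memory $n$ at time $t_1$. Suppose that at this time $z_n\to a_1>3/2$, $\liminf\beta\ge a_1^2$, and $\limsup\max_{\mu\ne n}z_\mu<a_1^2$. Then $S\le t_1+o(1)$.

*Proof.* Suppose instead that $S>t_1+3\theta$ along a subsequence, for a fixed $\theta>0$. Shrink $\theta$ so that, for all $t,t'\in[t_1,t_1+3\theta]$,

$$z_n(t)\ge3/2,\qquad\max_\mu z_\mu(t)\le z_n(t')^2-k,\qquad\beta(t)\ge1.4\,z_n(t').$$

Let $J=\mathbb Z_L\setminus\{n\}$ and choose $\delta\ll\theta$. While $C\le\delta$, Lemma 4(a) keeps $|c_J|_2=o(1)$. As in (14), we obtain $\beta/z_n^2\ge e^{t-t_1}-o(1)$. By (7) and (8), $\bar m\ge C/(z_n+\delta+o(1))^2$. After $t_1+\theta$, (10) therefore gives $\tau\dot C\ge kC$. Since $C\ge\epsilon^2$, it first reaches $\delta$ at a time $t_2\le t_1+\theta+o(1)$.

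Pass to a subsequence with $z_n(t_2)\to a$. For a time $O(\tau)$ after $t_2$, we still have $|c_J|_2=o(1)$ and $\beta\ge a^2-o(1)$. The replacement rule gives

$$m_n=\Gamma(c_n,C)+o(1),\qquad\bar m=\Gamma(C,c_n)+o(1).$$

Apply Lemma 5 to $(A,B)=(c_n,C)$ with $b=a^2$. For any fixed $\delta'>0$, the state enters the region $\{|c|_2\le2\delta',\ C\ge a-1\}$.

For small $\delta'$, it stays there until $t_1+3\theta$. Indeed, in this region $D_\mu\le a^{-2}+O(\delta')$ for all $\mu$, so $|c|_2$ relaxes to $O(\epsilon)$. On the face $C=a-1$ we have $\beta\bar m\ge1.4(a-1)-O(\delta')$, so $C$ increases.

Thus $\bar m\ge k$ for a time at least $\theta$. By (11), $\beta$ becomes of order $1/\epsilon$, contradicting $\beta\le K$. ∎

**Lemma 8 (Permanent capture).** If $S<\infty$, then $\|\Psi(x(t))-\mathbf 1\|=o(1)$ uniformly from a time $S+o(1)$ onward.

*Proof.* If $\beta\ge K/2$ and $C\le1$, then (7) and (10) give $\tau\dot C\ge C$. Since $\dot\beta\ge-\beta$ and $C\ge\epsilon^2$, the state enters $\{C\ge1,\ \beta\ge K/2\}$ by time $S+o(1)$. In this region $\bar m\ge k$, so $\dot\beta\ge-\beta+k/\epsilon$. The region is therefore forward invariant.

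After a further time $\sqrt\epsilon+\tau$, equations (10) and (11) give $C\ge k/\sqrt\epsilon$ forever. The variable $H$ has mean $C$ and variance at most $R^2$, so $\bar m=1-o(1)$. We conclude by (5) and the inequality $\|\Psi(x)-\mathbf 1\|^2\le2(1-\langle\mathbf 1,\Psi(x)\rangle)$. ∎

## C Slow dynamics: from one step to all of them

### C.1 The return map

Take $a(t)=\bar Ze^{-t}$. Let $\mathcal P_\lambda(\gamma(0))=\gamma(T)$ whenever the solution of (4) exists on $[0,T]$. The drive in (4) increases with $\gamma$ and $\lambda$. Hence two solutions with $\lambda\ge\tilde\lambda$ and $\gamma(0)\ge\tilde\gamma(0)$ satisfy

$$
\gamma(t)-\tilde\gamma(t)\ge e^{-t}\big(\gamma(0)-\tilde\gamma(0)\big)+(\lambda-\tilde\lambda)\,b(t)
\tag{15}
$$

for as long as $\gamma$ exists. Here $b$ solves (2) with $b(0)=0$.

**Lemma 9.** If $\lambda<\lambda_*$, there is $\gamma^*>0$ with $\mathcal P_\lambda(\gamma^*)<\gamma^*$. If $\lambda>\lambda_*$, only finitely many iterates $\gamma_i=\mathcal P_\lambda^i(0)$ are defined.

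*Proof.* The first claim follows from Definition 2 and (15). For the second, the iterates increase and stay below $a(T)^2=\bar Z$. If all were defined, then $\gamma_{i+1}-\gamma_i\to0$. For $\tilde\lambda\in(\lambda_*,\lambda)$ and large $i$, (15) would give

$$\mathcal P_{\tilde\lambda}(\gamma_i)\le\gamma_{i+1}-(\lambda-\tilde\lambda)\bar Z<\gamma_i ,$$

contradicting Definition 2. ∎

### C.2 One step of the network

**Lemma 10.** Suppose that at time $t_0$ we have $(z_n,z_{n+1},\beta)\to(Z,b_0,\gamma_0)$, with $(Z,b_0)$ sufficiently close to $(\bar Z,0)$ and $\gamma_0<Z^2$. Suppose also that $z_n$ is the largest saliency, that $u=O(1)$, and that $|c-(z_n-1)\mathbf e_n|_2$ is sufficiently small in terms of $Z^2-\gamma_0$. Let $(a,b,\gamma)$ solve (2) and (4) with these initial values, and let $T'$ be the time at which $b=a^2$.

(a) If $\gamma$ exists on $[0,t']$ with $t'<T'$, then $(z_n,z_{n+1},\beta)(t_0+t)\to(a,b,\gamma)(t)$ uniformly on $[0,t']$. Every other saliency equals $z_\mu(t_0)e^{-t}+o(1)$. After an initial time $o(1)$, the network is at memory $n$.

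(b) If $\gamma$ exists on $[0,T']$, the network is at memory $n+1$ at a time $t_0+T'+o(1)<S$. At that time $u\le\kappa^2$, and the saliencies and $\beta$ are given, up to $o(1)$, by the formulas in (a) at $t=T'$.

*Proof.* On $[0,t']$ we have $a>1.8$, and $a$, $b$ and $\gamma$ are below $a^2$ by a fixed margin. A first application of Lemma 4(c) removes the initial error in a time $o(1)$. Meanwhile $u=O(1)$, so $\beta$ changes by $o(1)$.

While half of the margin remains, Lemma 4 gives (13), $m_n=1-1/z_n+o(1)$, and $m_\mu=o(1)$ for $\mu\ne n$. The slow equations and (11) then reduce to (2) and (4), with errors $o(1)$. Gronwall's inequality preserves the margin and proves (a).

For (b), let $t'\to T'$ slowly. By (13), $u$ stays bounded, so Lemma 6(a) applies. On arrival $\beta<z_{n+1}$, and (13) gives $u\le z_{n+1}^2\le\kappa^2$. ∎

### C.3 Proof of Theorem 1

**Replay.** Take $\gamma^*$ from Lemma 9 and a small $\rho>0$. Let $\mathcal R_n$ be the set of states satisfying

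$$
|z_n-\bar Z|\le\rho,\qquad z_{n-i}\le(2/3)^i\bar Z+\rho^2\quad(1\le i<L),
$$

$$
\beta\le\gamma^*,\qquad u\le\kappa^2,\qquad|c-(z_n-1)\mathbf e_n|_2\le\rho .
$$

The initial state lies in $\mathcal R_0$. We claim that, for all small $\epsilon$, a visit to $\mathcal R_n$ before $S$ is followed, after a time $T+O(\rho)$ and still before $S$, by a visit to $\mathcal R_{n+1}$. We also claim that the estimate of Definition 1 holds in between, with accuracy $O(\rho)$.

If not, take a sequence of failing visits along which $(z_n,z_{n+1},\beta)$ converges. Its limit satisfies $|Z-\bar Z|\le\rho$, $b_0\le\rho^2$ and $\gamma_0\le\gamma^*$. The crossing $b=a^2$ is transversal, so for small $\rho$,

$$T'=T+O(\rho),\qquad|b(T')-\bar Z|\le F'(\bar Z)\rho+O(\rho^2)<\rho .$$

By comparison and continuous dependence, $\gamma$ exists on $[0,T']$ and $\gamma(T')<\gamma^*$. Lemma 10(b) therefore applies. Every saliency except $z_{n+1}$ is multiplied by $e^{-T'}<0.6$, up to a uniform additive $o(1)$. So the arrival state lies in $\mathcal R_{n+1}$. The estimate on $x$ follows from Lemmas 4(a) and 10(a), with the last bound of (5) applied to $c-(z_n-1)\mathbf e_n$. This contradicts the choice of visits.

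The claim is uniform in $n$ and in the visiting time. Induction gives replay for all $n\ge0$, and $\rho$ is arbitrary.

**Capture.** Let $\gamma_n<\bar Z$ be the last defined iterate in Lemma 9. The index $n$ depends only on $\kappa$ and $\lambda$. After $n$ applications of Lemma 10(b), the network is at memory $n$ at time $nT+o(1)$, with limiting data $(\bar Z,0,\gamma_n)$. All other saliencies are at most $X+o(1)$. The solution of (4) from $\gamma_n$ reaches $a^2$ at a time $t_*\le T$.

*Case 1: $t_*<T$.* Let $t'\to t_*$ slowly in Lemma 10(a). Lemma 7 then gives $S\le nT+t_*+o(1)$.

*Case 2: $t_*=T$.* The same argument gives a time $t_1=(n+1)T+o(1)$ at which the network is at memory $n$, with $z_n\to X$ and $z_{n+1},\beta\to X^2$. All other saliencies are at most $1+o(1)$.

Along a subsequence, either $S\le t_1+o(1)$, or Lemma 6(b) applies. In the second event, the network is at memory $n+1$ at a time $t_2=t_1+o(1)$, with $z_{n+1}\to\bar Z$, $z_{n+2}\to0$ and $\liminf\beta\ge\bar Z>\gamma_n$. By (15), the solution of (4) from $\bar Z$ reaches $a^2$ at a time $t_{**}<T$.

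For each small fixed $h>0$, the inequality $\beta<z_{n+1}^2-h$ must fail by time $t_2+t_{**}$. Otherwise Lemma 4(c) and (11) would produce, in the limit, a solution of (4) that starts at or above $\bar Z$ and stays at most $a^2-h$ up to $t_{**}$. Here $\dot\beta\ge-\beta$ ensures that $\beta$ loses only $o(1)$ in the initial transient.

At the first failure the network is still at memory $n+1$, by Lemma 4(a,b). Let $h\to0$ slowly and apply Lemma 7.

In both cases $S\le(n+2)T+o(1)$, and Lemma 8 completes the proof. ∎

### C.4 Proof of Theorem 2

Lemma 1 holds with $\eta=O(1/L)=O(\epsilon^4)$. By (5), the centered drive of $z_{\mu+1}$ is $\kappa D_\mu c_\mu+O(\eta)$. Bessel's inequality now gives $|z|_2\le2\kappa$ directly, and hence $|c|_2\le2\kappa$ and $\dot z_\mu=O(1)$.

The proofs of $c,m\ge0$ and of (8)–(10) are unchanged, with $|z_\mu|$ in place of $z_\mu$. We also have $\dot z_\mu\ge-z_\mu-O(\eta)$, which suffices for (14). Equation (11) is replaced by

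$$\dot\beta=-\beta+O\big(\epsilon^2(u+L\eta)\big)=-\beta+O\big(\epsilon^2(u+1)\big)\quad\text{a.e.}$$

An upper bound on $L\epsilon^4$ entered the replay proof only through Lemma 3, which we have just replaced. That proof used (11) only when $u=O(1)$, to bound $\dot\beta$ and to identify its limit. The limit is now (4) with $\lambda=0$. Lemmas 4, 6(a) and 10 and the replay argument therefore apply, with $\gamma^*=1$. ∎

## D The critical load: proof of Theorem 3

Put $q=e^{t-T}\in[1/X,1]$ and $r=q\gamma/X^2$. Then $a=X/q$ and $\gamma/a^2=rq$, and (4) becomes

$$\frac{dr}{dq}=\frac{\lambda\,w(q)}{1-rq},\qquad w(q)=\frac{\kappa}{X^2}\Big(1-\frac qX\Big).$$

The identity $b(T)=X^2$ says that $\int_{1/X}^1w=1$. Let $s=\int_{1/X}^qw\in[0,1]$, and write $q=Q(s)$. The equation and the condition $\gamma(T)\le\gamma(0)$ become

$$
r'(s)=\frac{\lambda}{1-r\,Q(s)},\qquad r(1)\le X\,r(0).
\tag{16}
$$

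Since $w(q)\ge w(1)=2X^2/(2X^2-X-1)>1$, we have $s\le Q(s)\le1$.

**A solvable comparison.** Let $r_0$ solve the differential equation in (16) with $Q(s)=s$ and $r_0(0)=0$. Its inverse satisfies the linear equation $ds/dr=(1-rs)/\lambda$, so

$$s=\sqrt{2/\lambda}\;\mathcal D\big(r_0/\sqrt{2\lambda}\big).$$

Thus $r_0$ meets the singular curve $rs=1$ exactly at $s=\sqrt{2/\lambda}\,\mathcal D_{\max}=\sqrt{\lambda_\infty/\lambda}$.

**Upper bound.** Every solution with $r(0)\ge0$ satisfies $r\ge r_0$, because $Q(s)\ge s$. If $\lambda>\lambda_\infty$, it therefore becomes singular strictly before $s=1$. Hence $\lambda_*\le\lambda_\infty$. For such $\lambda$, the capture proof is in Case 1 with $n=0$, so any $t_c\in(t_*,T)$ works.

**Lower bound.** Let $\lambda=(X-1)/(2(X+1))$ and $r(0)=1/(X+1)$. Since $Q\le1$, we have $(1-r)r'\le\lambda$ while $r<1$. Also

$$\int_{1/(X+1)}^{X/(X+1)}(1-r)\,dr=\lambda .$$

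So the solution exists on $[0,1]$ and satisfies $r(1)\le X/(X+1)=Xr(0)$.

**Large gain.** As $\kappa\to\infty$, we have $X\to\infty$ and $\kappa/X^2\to1$, so $Q(s)\to s$ uniformly. Fix $\lambda<\lambda_\infty$. Then $r_0$ stays away from the singular curve on $[0,1]$, and $r_0(1)<1$. By continuous dependence, for large $\kappa$ the solution with $r(0)=1/X$ exists on $[0,1]$ and has $r(1)<1=Xr(0)$. Hence $\liminf_{\kappa\to\infty}\lambda_*(\kappa)\ge\lambda_\infty$. ∎
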